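# On a cube-root law for decomposition-based branch-and-bound on sampled two-stage stochastic mixed-integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the tree of the decomposition-based branch-and-bound (**DBAB**) algorithm of Sherali and Zhu grows with the number $S$ of independently sampled scenarios. The model is fixed, with $n$ continuous first-stage variables, relatively complete fixed recourse, bounded random data, and a right-hand side having a bounded density. We assume that the expected cost grows quadratically about an interior optimum, where the recourse cost can jump in $n$ independent directions, and that master solutions are used as incumbents. For tolerances $S^{-\gamma}\le\epsilon\le1$ with $\gamma<1$, each of the algorithm's three branching rules generates, in probability, on the order of $\min\{\epsilon^{-n/2},S^{n/3}\}$ nodes. If the technology matrix is deterministic, the longest-side rule solves the sampled problem exactly with on the order of $S^{n/3}$ nodes. No partition into convex sets improves these orders under scenario-wise convexification. The lower bound for exact solution persists when scenarios are convexified in preassigned groups of size $o(S^{2/3})$.

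**Key words.** Two-stage stochastic mixed-integer programs – Branch-and-bound – Convexification – Average-case analysis – Cube-root asymptotics

## 1. Introduction

A two-stage stochastic mixed-integer program with fixed recourse can be written as

$$\textbf{SP:}\quad \text{Minimize } F(x)\equiv c^Tx+E[v(r-Tx)]\quad\text{subject to } x\in X\cap\Omega, \tag{1a}$$

$$\text{where}\quad v(b)\equiv\min\{g^Ty: Wy\ge b,\ y\in Y\}. \tag{1b}$$

The scenario $\omega=(T,r)$ is random, and $Y$ is a polytope with binary restrictions on some variables. The set $X$ is given by linear constraints and by binary restrictions on $x_i$, $i\in I_2$. The other $n\ge1$ first-stage variables, indexed by $I_1$, are continuous. The set $\Omega=\{x:l\le x\le u\}$ is a box, with $[l_i,u_i]=[0,1]$ for $i\in I_2$. Given sampled scenarios $\omega_s=(T_s,r_s)$, we put $f_s(x)\equiv v(r_s-T_sx)$ and consider

$$\textbf{SMIP:}\quad \nu_S\equiv\min_{x\in X\cap\Omega}F_S(x),\qquad F_S(x)\equiv c^Tx+\frac1S\sum_{s=1}^Sf_s(x). \tag{2}$$

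Several methods for SMIP branch only on first-stage quantities. Carøe and Schultz [3] use Lagrangian bounds. Ahmed et al. [1] obtain finite termination for pure integer recourse by exploiting the cells on which the recourse cost is constant, of which there can be on the order of $S^n$. Algorithm DBAB of Sherali and Zhu [13] convexifies each scenario over the current box and relies on the exactness of the resulting bound at the vertices. They prove convergence under three branching rules and report solution times for 128, 196, and 256 scenarios. We ask how the number of nodes depends on $S$, and whether the choice of rule affects this dependence.

The closest earlier results are the following. Du and Kearfott [6] and Wechsung et al. [15] study the clustering of boxes near a smooth minimum, where first-order bounds lead to the estimate $\epsilon^{-n/2}$. Robertson et al. [12] analyze the convergence order of decomposition bounds for a given set of scenarios. Dey et al. [5] give an average-case upper bound for branch-and-price on random two-stage packing programs in which all variables are binary. Kim and Pollard [8] show that minimizers of discontinuous sample averages fluctuate on the scale $S^{-1/3}$, and Krätschmer [9] applies related methods to sampled stochastic programs. Odlyzko [11] proves that finding the maximum of an $N$-step random walk takes on the order of $\sqrt N$ probes on average. With $N=S^{2/3}$, this is an analogue of our case $n=1$. To our knowledge, the order of growth in $S$ of a branch-and-bound tree for SMIP with continuous first-stage variables has not been determined before.

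With $|\cdot|$ denoting the maximum norm, the following assumptions are in force throughout.

**A1.** The scenarios are independent, with a common law $P$ of bounded support. Given $T$, the vector $r$ has a density, bounded uniformly in $T$. Moreover, $v(r-Tx)<\infty$ for all $x\in\Omega$ and all $(T,r)$ in the support.

**A2.** There are $x^*\in X\cap\Omega$ and $C_1\ge\kappa_1>0$ such that
$$\kappa_1|x-x^*|^2\le F(x)-F(x^*)\le C_1|x-x^*|^2,\quad\forall x\in X\cap\Omega.$$
Also, $X\cap\Omega$ contains a neighborhood of $x^*$ in the $n$-dimensional slice $V\equiv\{x:x_i=x_i^*,\ \forall i\in I_2\}$.

**A3.** There are scenarios $(T^j,r^j)$ and Euclidean unit vectors $a_j$, $j=1,\dots,n$, with the following properties, where $b^j\equiv r^j-T^jx^*$.

- (i) Near $b^j$, $v$ equals an affine function $\phi_j^-$ where $a_j^T(b-b^j)\le0$ and an affine function $\phi_j^+$ elsewhere, with $\phi_j^+(b^j)>\phi_j^-(b^j)$.
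- (ii) $T^j$ lies in the support of $T$, and the conditional density of $r$ is bounded away from zero near $(T^j,r^j)$.
- (iii) The forms $a_j^TT^jx$ are linearly independent in the continuous variables.

Assumption A2 holds at a unique interior minimizer near which $F$ is twice continuously differentiable on $V$ with a positive definite Hessian. Assumption A3 says that the binary recourse decisions cause jumps at $x^*$ in $n$ independent directions, as fixed charges do.

For an absolute tolerance $\epsilon$, put
$$\tau\equiv\max\{\epsilon,S^{-2/3}\},\qquad\text{so that}\qquad \tau^{-n/2}=\min\{\epsilon^{-n/2},S^{n/3}\}.$$
We show that, up to a constant factor and with probability as close to one as desired, $\tau^{-n/2}$ nodes are necessary for any convex partition (Proposition 3). When master solutions serve as incumbents, all three rules of [13] attain this order for $S^{-\gamma}\le\epsilon\le1$, $\gamma<1$ (Proposition 6). For deterministic $T$, the longest-side rule attains it down to $\epsilon=0$ (Proposition 7).

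Section 2 recalls the algorithm and proves a quantitative form of its vertex property. Sections 3 and 4 establish the lower and upper bounds. Section 5 gives an example, and Section 6 concludes.

## 2. Algorithm DBAB and the stability of its bounds

We write $Q(x,\delta)$ for the closed cube of center $x$ and radius $\delta$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the model and on parameters fixed in a statement, but never on $S$ or $\epsilon$. The same applies to the threshold implicit in "for large $S$".

The function $v$ is a minimum of finitely many polyhedral convex functions. It is lower semicontinuous and nondecreasing, and $|v|\le M$ wherever it is finite, for some $M$. There is also a finite family $\mathcal H$ of hyperplanes such that $v$ is affine or identically $+\infty$ on each open cell of their arrangement.

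Call a scenario *broken* on a convex set $D$ if $r-TD$ meets a member of $\mathcal H$. An unbroken scenario has a cost that is affine on $D\cap\Omega$, with slope at most $C$. By A1,

$$P\{\omega\text{ is broken on }Q(x,\delta)\}\le C\delta. \tag{3}$$

Let $\pi(x,\delta)$ be the fraction of the sampled scenarios that are broken on $Q(x,\delta)$.

For a box $B\subseteq\Omega$, the subproblem value $LB_s(x)$ of [13] is the convex envelope of $f_s$ over $B$. That is, it is the least value of $\sum_j\lambda_jf_s(x^j)$ over convex combinations $x=\sum_j\lambda_jx^j$ of points of $B$. The master program is

$$\textbf{LBMP}(B):\quad LB(B)\equiv\min_{x\in X\cap B}G(x),\qquad G(x)\equiv c^Tx+\frac1S\sum_sLB_s(x).$$

Given its solution $x$, let $\theta_i$ be the distance from $x_i$ to the nearer end of the $i$th side of $B$, and let $\theta\equiv\max_i\theta_i$. The three rules are as follows.

- **Rule A** splits a side $p$ having $\theta_p=\theta$ at the point $x_p$.
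- **Rule B** bisects that side.
- **Rule C** bisects a longest side, or fixes the variable at 0 and 1 if that side is binary.

Our results hold however ties are broken. The algorithm always branches on an active node of least bound. It fathoms any node, including the root, for which $LB(B)+\epsilon$ is at least the incumbent value. We evaluate $F_S$ at every master solution to update the incumbent. Every branched node then satisfies

$$LB(B)\le\nu_S\qquad\text{and}\qquad F_S(x)-LB(B)>\epsilon. \tag{4}$$

For the first inequality, consider a leaf containing an optimal solution. If it is active, the selection rule gives the inequality. Otherwise, the incumbent value is at most $\nu_S+\epsilon$, and every active node has a bound below $\nu_S$.

*Remark 1.* In [13], the incumbent is updated only when the bound is known to be exact. For that version, our upper bounds apply to the nodes generated until the least bound reaches $\nu_S-\epsilon$, since (4) holds up to that time. □

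If $\theta=0$, then $LB(B)=F_S(x)$ [13, Proposition 2]. Rules A and B may produce long, thin boxes, so we need an error estimate in terms of $\theta$ rather than the size of $B$. Part (b) below obtains one from the optimality of $x$.

**Proposition 1.** *Let $x$ solve LBMP$(B)$, and let $w$ be a vertex of $B$ that is nearest to $x$ in every coordinate.*

*(a) For every $\delta>0$, $\;F_S(w)-LB(B)\le C\big(\theta+\theta/\delta+\pi(w,\delta)\big)$.*

*(b) If $x'\equiv w+\frac32(x-w)$ belongs to $X$, then $F_S(w)-LB(B)\le10M\,\pi(w,6n\theta)$.*

*Proof.* We may assume $\theta>0$. Consider a scenario $s$ that is unbroken on $Q(w,\delta)$, and a convex combination $x=\sum_j\lambda_jx^j$ attaining $LB_s(x)$. Call $x^j$ *far* if $|x^j-w|>\delta$, and *near* otherwise. Since $w$ is a vertex of $B$ and agrees with $x$ in the binary coordinates,
$$\sum_j\lambda_j\|x^j-w\|_1=\|x-w\|_1\le n\theta.$$
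Hence, the far points have total weight $\bar\lambda\le n\theta/\delta$, and so $f_s(w)-LB_s(x)\le C\theta+2Mn\theta/\delta$. For a broken scenario, this difference is at most $2M$. Averaging proves (a).

For (b), take $\delta=6n\theta$, so that $\bar\lambda\le1/6$, and put
$$z\equiv w+\frac{3/2}{1-3\bar\lambda/2}\sum_{j\text{ near}}\lambda_j(x^j-w).$$
The fraction is at most 2, so $z$ lies coordinatewise between $w$ and $w+2(x-w)$. By the choice of $w$, we get $z\in B\cap Q(w,\delta)$. The far points with weights $3\lambda_j/2$, together with $z$ with weight $1-3\bar\lambda/2$, have barycenter $x'$. Since $f_s$ is affine on $B\cap Q(w,\delta)$, this combination gives
$$LB_s(x')-f_s(w)\le\tfrac32\big(LB_s(x)-f_s(w)\big).$$
For a broken scenario, the same inequality holds after adding $5M$ to the right-hand side. Therefore,
$$G(x')-F_S(w)\le\tfrac32\big(G(x)-F_S(w)\big)+5M\pi(w,\delta).$$
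Since $x'\in X\cap B$, we have $G(x')\ge G(x)=LB(B)$, and (b) follows. □

## 3. A lower bound for all convex partitions

### 3.1. Sampling estimates

The proof of (6) below is the localization argument of Kim and Pollard [8].

**Proposition 2.** *For every $\eta>0$, there is a constant $C_2$ such that, for large $S$ and with probability at least $1-\eta$,*

$$\pi(x,\delta)\le C\Big(\delta+\frac{\log S}{S}\Big),\quad\forall x\in\Omega,\ \delta\ge0, \tag{5}$$

*and, for all $x\in X\cap\Omega$,*

$$\tfrac12\kappa_1|x-x^*|^2-C_2S^{-2/3}\le F_S(x)-\nu_S\le2C_1|x-x^*|^2+2C_2S^{-2/3}. \tag{6}$$

*Proof.* Let $\delta=2^k(\log S)/S\le1$ with $k\ge0$, and let $x$ range over a $\delta$-grid of $\Omega$. By (3) and Chernoff's bound, for large $C$, more than $CS\delta$ scenarios are broken on $Q(x,2\delta)$ with probability at most $2^{-CS\delta}\le2^{-C\log S}$. There are polynomially many such cubes, so a union bound gives (5).

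Next, put $Z(x)\equiv(F_S-F)(x)-(F_S-F)(x^*)$. We use the following maximal inequality [14, Theorems 2.6.7 and 2.14.1]. For a measurable VC-subgraph class with envelope $\Phi$, the expected supremum of the absolute difference between sample mean and expectation is at most $C\|\Phi\|_{L^2(P)}/\sqrt S$, where $C$ depends only on the VC index.

Apply it to the functions $\omega\mapsto v(r-Tx)-v(r-Tx^*)$, $x\in\Omega\cap Q(x^*,\delta)$. Their subgraphs are Boolean combinations of a bounded number of half-spaces, so the VC index is bounded. The relevant suprema are semialgebraic, hence measurable. By (3), there is an envelope of norm at most $C\sqrt\delta$. Thus,
$$E\sup_{x\in\Omega\cap Q(x^*,\delta)}|Z(x)|\le C\sqrt{\delta/S}.$$
For $\delta_k=2^kRS^{-1/3}$, $k\ge0$, this supremum exceeds $\kappa_1\delta_k^2/8$ with probability at most $C(2^kR)^{-3/2}$. These probabilities sum to less than $\eta/2$ when $R$ is large. Outside these events,
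$$|Z(x)|\le\tfrac12\kappa_1|x-x^*|^2+C_2S^{-2/3},\qquad C_2\equiv\kappa_1R^2/8.$$
With A2, this gives $0\le F_S(x^*)-\nu_S\le C_2S^{-2/3}$, and then (6). □

Since unbroken scenarios are affine, (5) implies

$$|F_S(x)-F_S(x')|\le C\Big(|x-x'|+\frac{\log S}{S}\Big),\quad\forall x,x'\in\Omega. \tag{7}$$

We also put A3 in a uniform form. Let $P_0$ be the product of the law of $T$ with Lebesgue measure in $r$. Choose $\zeta,J,\sigma,L>0$ and neighborhoods $\mathcal T_j$ of $T^j$ such that:

- A3(i) holds for $\|b-b^j\|_2\le3\zeta$, with $\phi_j^+-\phi_j^-\ge J$ there.
- $P\ge\kappa P_0$ where $T\in\mathcal T_j$ and $\|r-Tx^*-b^j\|_2\le2\zeta$.
- For every direction $e$ parallel to $V$, we have $|a_j^TTe|\le L|e|$ for all $j$ and $T\in\mathcal T_j$, and

$$\text{for some } j,\qquad |a_j^TTe|\ge\sigma|e|,\quad\forall T\in\mathcal T_j. \tag{8}$$

Define $\mathcal N_j\equiv\{\omega:T\in\mathcal T_j,\ \|r-Tx^*-b^j\|_2\le\zeta\}$ and $\psi_j(x,\omega)\equiv a_j^T(r-Tx-b^j)$. For $x$ near $x^*$ and any interval $I$ in a small fixed neighborhood of zero,

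$$P_0\{\omega\in\mathcal N_j:\psi_j(x,\omega)\in I\}\ge\kappa|I|. \tag{9}$$

### 3.2. The size of a certificate

Partition the scenario indices into groups before sampling. For a convex set $K\subseteq\Omega$, define $LB^+(K)$ as the infimum, over $x\in K\cap X$, of
$$c^Tx+\frac1S\sum_{\text{groups }\Gamma}\Big(\text{convex envelope of }\sum_{s\in\Gamma}f_s\text{ over }K\cap X\Big)(x).$$
Even with singleton groups, this is at least as strong as the bounds of [13] and [3]. An *$\epsilon$-certificate* is a family of convex subsets $K$ of $\Omega$ that covers $X\cap\Omega$ and satisfies $LB^+(K)\ge\nu_S-\epsilon$ for every member. The leaves of a completed DBAB tree form one.

**Proposition 3.** (**Lower bound**). *For every $\eta>0$, there is $\kappa_2>0$ with the following property. Let $S$ be large, let $\epsilon\ge0$, and let every group have at most $\max\{1,\kappa_2/\tau\}$ members. With probability at least $1-\eta$, every $\epsilon$-certificate has at least $\kappa_2\tau^{-n/2}$ members.*

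*Proof.* We work on the event of Proposition 2, applied with $\eta/2$. Put $D\equiv V\cap Q(x^*,\sqrt\tau)$ and $\ell\equiv\Lambda\tau$, where the constant $\Lambda\ge1$ is chosen below. By reducing $\kappa_2$, we may assume that $\tau$ is below any prescribed constant. In particular, $D\subseteq X\cap\Omega$ and $\ell$ is small.

Take a grid of polynomially many points in $D$ that comes within $\sigma\ell/(16L)$ of every point of $D$. Fix a grid point $\hat x$ and an index $j$. Call a scenario *good* if
$$\omega\in\mathcal N_j\qquad\text{and}\qquad\sigma\ell/8\le\psi_j(\hat x,\omega)\le3\sigma\ell/8.$$
Call a group good if one member is good and the others are neither good nor broken on $Q(\hat x,\ell)$. By A1, (3), and (9), a group $\Gamma$ is good with probability at least
$$\kappa|\Gamma|\ell\,(1-C\ell)^{|\Gamma|-1}\ge\kappa|\Gamma|\ell/2,$$
provided that $\kappa_2$ is small in terms of $\Lambda$. The groups are independent, and $S\ell\ge S^{1/3}$. By Chernoff's bound, with probability tending to one, every pair $(\hat x,j)$ has at least $\kappa_3S\ell$ good groups, where $\kappa_3$ does not depend on $\Lambda$.

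Suppose that $K\cap D$ contains a segment with endpoints $\bar x\pm\ell e/2$, where $|e|=1$. Choose $j$ by (8), and let $\hat x$ be the grid point nearest to $\bar x$. A good scenario has $0<\psi_j(\bar x,\omega)<\sigma\ell/2$, so $\psi_j$ is negative at one endpoint and positive at the other. Its average cost at the endpoints is therefore at least $J/2$ below its cost at $\bar x$. The other members of a good group are affine on the segment. Using (6),
$$LB^+(K)\le F_S(\bar x)-\tfrac12\kappa_3J\ell\le\nu_S+\big(2C_1+2C_2-\tfrac12\kappa_3J\Lambda\big)\tau<\nu_S-\epsilon$$
for a sufficiently large $\Lambda$.

Hence, each member of a certificate meets $D$ in a set of diameter at most $\ell$, and so of volume at most $\ell^n$. Covering $D$ requires at least $(2\sqrt\tau/\ell)^n=(2/\Lambda)^n\tau^{-n/2}$ members. □

## 4. The size of the DBAB tree

### 4.1. Near-optimal solutions of the sampled problem

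By (6), near-optimal solutions lie within $O(S^{-1/3})$ of $x^*$. To show that the tree stops growing when $\epsilon$ falls below $S^{-2/3}$, we need to know that they occupy little of this region.

Fix $R\ge1$ and put $U\equiv V\cap Q(x^*,RS^{-1/3})$. For $\xi\le S^{-2/3}$, let $\mathcal Q_\xi$ be a subdivision of $U$ into congruent closed cubes of side between $\rho/2$ and $\rho$, where $\rho\equiv S\xi^2$. Call a cube $Q$ *$\xi$-optimal* if $\min_QF_S\le\min_UF_S+\xi$, and let $N(\xi)$ be the number of $\xi$-optimal cubes in $\mathcal Q_\xi$.

The next proof moves a few scenarios so that a near-minimizer attracts the true minimizer, while keeping the likelihood ratio under control. Related ideas appear in Chatterjee's perturbation method [4] and in Molchan's use of the location of a maximum to estimate small-value probabilities [10].

**Proposition 4.** *Fix $R\ge1$, $\gamma<1$, and $\alpha>0$. For large $S$ and $S^{-\gamma}\le\xi\le S^{-2/3}$,*
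$$E\,N(\xi)\le C\,(S^{2/3}\xi)^{-\alpha}.$$

*Proof.* Fix $Q\in\mathcal Q_\xi$, with center $x^Q$. For each $j$, let
$$A_j\equiv\{\omega\in\mathcal N_j:L\rho\le\psi_j(x^Q,\omega)\le2L\rho\}.$$
Define the $j$th *shift* of $(T,r)$ to be $(T,r-3L\rho a_j)$. Let $P_j$ be the multiple of $P_0$ restricted to $A_j$ that has mass $\kappa_4\rho$, and let $P_j^-$ be its image under the shift. The shift preserves $P_0$. By (9), we can therefore fix $\kappa_4$ so small that both measures are at most $P/n$. Put
$$t\equiv\frac{4}{\kappa_4JS\xi},\qquad P'\equiv P+t\sum_j(P_j^--P_j).$$

For large $S$, we have $t\le1$. Then $P'$ is a probability law with density $1+t\chi$ relative to $P$, where $|\chi|\le1$, $\int\chi\,dP=0$, and $\int|\chi|\,dP\le2n\kappa_4\rho$. For an integer $q\ge2$, the likelihood ratio of a sample of size $S$ has $q$th moment

$$\Big(\int(1+t\chi)^qdP\Big)^S\le\exp\big(2^{q+1}n\kappa_4\,St^2\rho\big)\le C, \tag{10}$$

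because $St^2\rho$ is a constant.

Couple a $P$-sample with a $P'$-sample as follows, independently for each $s$. For each $j$, with probability $t\kappa_4\rho$, draw $\omega_s$ from the normalized $P_j$ and let $\omega_s'$ be its $j$th shift. With the remaining probability, draw $\omega_s=\omega_s'$ from the normalized $P-t\sum_jP_j$. The number $m_j$ of shifts of type $j$ is binomial with mean $4S\xi/J$. Except with probability $2ne^{-\kappa S\xi}$,

$$2S\xi/J\le m_j\le8S\xi/J,\quad\forall j. \tag{11}$$

A shift of type $j$ reduces the cost of its scenario at $x\in U$ by
$$J_\omega\,\mathbf 1\{0<\psi_j(x,\omega)\le3L\rho\}+O(S^{-1/3}),$$
where $J_\omega\equiv(\phi_j^+-\phi_j^-)(r-Tx^*)\ge J$ does not depend on $x$. The slab in this indicator contains $Q$ and is contained in $\{x:|a_j^TT(x-x^Q)|\le2L\rho\}$.

Let $x\in Q$, and let $x'\in U$ satisfy $|x'-x^Q|>2L\rho/\sigma$. The point $x$ lies in every slab. By (8), $x'$ lies outside all the slabs of some type $j$. Under (11), the shifts thus reduce the objective at $x$ by more than at $x'$, with a margin of at least
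$$\frac1S\Big(Jm_j-CS^{-1/3}\sum_im_i\Big)\ge2\xi-CS^{-1/3}\xi>\xi.$$

Let $\mathcal E_Q$ be the event that all minimizers over $U$ lie within $2L\rho/\sigma$ of $x^Q$. We have shown that if $Q$ is $\xi$-optimal for the first sample and (11) holds, then $\mathcal E_Q$ holds for the second. Hölder's inequality and (10) give
$$\Pr\{Q\text{ is }\xi\text{-optimal}\}\le C\Pr(\mathcal E_Q)^{1-1/q}+2ne^{-\kappa S\xi},$$
where both probabilities refer to a $P$-sample.

Any one sample belongs to at most $C$ of the events $\mathcal E_Q$, so $\sum_Q\Pr(\mathcal E_Q)\le C$. Summing over $Q$ and applying Hölder's inequality again, we get $E\,N(\xi)\le C|\mathcal Q_\xi|^{1/q}+o(1)$. Since $|\mathcal Q_\xi|\le C(S^{2/3}\xi)^{-2n}$, it suffices to take $q\ge2n/\alpha$. □

### 4.2. Rules A, B, and C

We count boxes of arbitrary shape by means of a product measure. Its factors are modeled on the integral that Hansen et al. [7] use for univariate Lipschitz optimization.

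**Proposition 5.** *Fix $\gamma<1$, $\eta>0$, and $\Lambda\ge1$. Let $S^{-\gamma}\le\epsilon\le1$, and put $h(x)\equiv\epsilon+F_S(x)-\nu_S$. Consider the finite trees obtained from $\Omega$ by fixing binary variables and splitting continuous sides, in which every interval $I$ created by splitting a side $p$ satisfies*

$$h(x)+\max_{t\in I}|t-x_p|\le\Lambda|I|\quad\text{for some }x\in X\cap\Omega. \tag{12}$$

*For large $S$, with probability at least $1-\eta$, all these trees have at most $C\tau^{-n/2}$ nodes.*

*Proof.* For $i\in I_1$, define on $[l_i,u_i]$
$$h_i(t)\equiv\min_{x\in X\cap\Omega}\{h(x)+|t-x_i|\},\qquad\mu_i(dt)\equiv\frac{dt}{h_i(t)}.$$
An interval satisfying (12) has $\mu_p(I)\ge1/\Lambda$. An unsplit side has measure at least $\kappa$, since $h_i$ is bounded. Hence, the projection of every leaf onto the continuous variables has product measure at least $\kappa$. Leaves that admit a common binary vector have projections with disjoint interiors. The number of leaves is therefore at most $C\prod_{i\in I_1}\mu_i([l_i,u_i])$, and it remains to bound each factor by $C\tau^{-1/2}$.

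Let $\ell_i(\xi)$ be the length of $\{t:h_i(t)\le\xi\}$. Since $h_i\ge\epsilon$,
$$\mu_i([l_i,u_i])\le\sum_{\xi=2\epsilon,\,4\epsilon,\dots}\frac{2\ell_i(\xi)}{\xi}.$$
If $h_i(t)\le\xi$, then $|t-x_i|\le\xi$ for some feasible $x$ with $F_S(x)\le\nu_S+\xi$. Assume (6), which holds with probability at least $1-\eta/2$.

For $\xi>S^{-2/3}$, (6) gives $\ell_i(\xi)\le C\sqrt\xi$. These terms sum to at most $C\tau^{-1/2}$.

Terms with $\xi\le S^{-2/3}$ occur only when $\tau=S^{-2/3}$. For them, (6) places $x$ in $U$ for a suitable constant $R$, and hence in a $\xi$-optimal cube. Thus, $\ell_i(\xi)\le3S\xi^2N(\xi)$. By Proposition 4 with $\alpha=1/2$,
$$E\sum_{\xi\le S^{-2/3}}S\xi\,N(\xi)\le C\sum_{\xi\le S^{-2/3}}S^{2/3}\xi^{1/2}\le CS^{1/3}=C\tau^{-1/2}.$$
Markov's inequality completes the proof. □

**Proposition 6.** (**Cube-root law**). *Assume A1–A3, and fix $\gamma<1$ and $\eta>0$. Let $S$ be large and $S^{-\gamma}\le\epsilon\le1$. With probability at least $1-\eta$, Algorithm DBAB as specified in Section 2 terminates under each of Rules A, B, and C, and*
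$$\kappa\min\{\epsilon^{-n/2},S^{n/3}\}\le\text{number of nodes}\le C\min\{\epsilon^{-n/2},S^{n/3}\}.$$

*Proof.* We apply Propositions 2, 3, and 5 with $\eta/3$. The lower bound is Proposition 3. For the upper bound, consider a branched node with master solution $x$. By (4), we have $\theta>0$ and $h(x)\le2\big(F_S(x)-LB(B)\big)$. We claim that

$$h(x)\le C\theta. \tag{13}$$

Since $h$ is bounded, it suffices to treat $\theta\le\theta_0$ for a small constant $\theta_0$. Proposition 1(a) with $\delta=\sqrt\theta$, together with (5) and (7), gives $h(x)\le C(\sqrt{\theta_0}+(\log S)/S)$. By (6), for small $\theta_0$ and large $S$, both $x$ and $x'=x+\frac12(x-w)$ lie in the neighborhood given by A2. Proposition 1(b) therefore applies, and with (5) and (7) it yields $h(x)\le C(\theta+(\log S)/S)$. Since $h(x)\ge S^{-\gamma}$, this proves (13).

Under each rule, an interval $I$ created by the split has $|I|\ge\theta$, and all of its points are within $2|I|$ of $x_p$. So (13) implies (12) with a constant $\Lambda$. Proposition 5 now bounds the tree at every iteration, which also proves termination. □

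*Remark 2.* Consider the unconvexified bound $\min_{X\cap B}c^Tx+S^{-1}\sum_s\min_Bf_s$, similar to that of Cao and Zavala [2]. By (5), it is within $C(d+(\log S)/S)$ of $F_S$ on any box with longest side $d$. Rule C with this bound, using any feasible point of each box as a candidate incumbent, thus also satisfies (12). In the range of Proposition 6, convexification therefore changes the size of the tree under Rule C by at most a constant factor. □

### 4.3. Exact solution

At zero tolerance, we use the fact that the envelope of a jump acts as an exact penalty on very small boxes.

**Proposition 7.** *Assume A1–A3, and let $T$ be deterministic. For Rule C, the conclusion of Proposition 6 holds for every $\epsilon\in[0,1]$. In particular, for large $S$ and with probability at least $1-\eta$, the algorithm solves SMIP exactly using between $\kappa S^{n/3}$ and $CS^{n/3}$ nodes.*

*Proof.* By Propositions 3 and 6, it suffices to prove the upper bound $CS^{n/3}$ for all $\epsilon\ge0$. Put $\alpha\equiv1/(40n)$, $\beta\equiv(2n+2)\alpha$, and
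$$\xi\equiv S^{-1+\alpha},\quad\rho\equiv S\xi^2=S^{-1+2\alpha},\quad\delta_1\equiv S^{-1-2\beta},\quad\delta_2\equiv S^{-1-\beta}.$$
Choose $R$ as in the proof of Proposition 5. Proposition 4 gives $E\,N(\xi)\le CS^\alpha$, so $N(\xi)\le S^{2\alpha}$ with probability tending to one. For $Q\in\mathcal Q_\xi$, let $Q^+\equiv V\cap Q(x^Q,2\rho)$.

**Step 1: Reduction to very small boxes.** Assume (5) and (6). By (4) and (5), a branched box with longest side $d$ satisfies
$$F_S(x)-\nu_S\le F_S(x)-G(x)\le C_3\big(d+(\log S)/S\big),$$
where $C_3\ge1$. Call the box *large* if $d\ge\xi/(4C_3)$, and *small* otherwise. The splits of large boxes form a tree that satisfies (12) with $\xi$ in place of $\epsilon$. By Proposition 5, this tree has at most $CS^{n/3}$ nodes.

A small branched box has $F_S(x)\le\nu_S+\xi/2$. Hence, $x$ lies in a $\xi/2$-optimal cube $Q\in\mathcal Q_\xi$, and $B\subseteq Q^+$. We show below that $d>\delta_1$ for every such box. Since Rule C halves only longest sides, the children of small boxes then have all continuous sides longer than $\delta_1/2$. The number of leaves among them is at most
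$$N(\xi)(8\rho/\delta_1)^n\le CS^{2\alpha+2n(\alpha+\beta)}\le CS^{3n/10},$$
which gives the result.

**Step 2: General position near the optimum.** For $H\in\mathcal H$, call $H_s\equiv\{x\in V:r_s-Tx\in H\}$ a *trace* of scenario $s$. Almost surely, every nonempty trace is a hyperplane of $V$. Its normal belongs to a fixed finite set, and its offset has a bounded density. A *defect* of $Q$ is any of the following.

- (i) A scenario whose traces for two distinct members of $\mathcal H$ meet $Q^+$.
- (ii) A scenario with a trace $H_s$ that meets $Q^+$ and with $|\Delta(r_s-Tx^Q)|\le2S^{-\beta}$, where $\Delta$ is a difference of two affine pieces of $v$ that does not vanish identically on $H$.
- (iii) A set of $i$ scenarios, $2\le i\le n+1$, with one trace each, such that the normals are minimally dependent and all the traces meet $Q(x,\delta_2)$ for some $x\in Q$.

For given indices, these events have probabilities $O(\rho^2)$, $O(\rho S^{-\beta})$, and $O(\rho^{i-1}\delta_2)$, respectively. Indeed, (i) and (ii) confine $r_s$ to two slabs that are transversal or, for large $S$, disjoint. In (iii), $i-1$ offsets are confined to intervals of length $O(\rho)$, and they determine the last offset up to $O(\delta_2)$. The expected number of defects of $Q$ is thus at most
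$$C\big(S\rho^2+S\rho S^{-\beta}+(S\rho)^nS\delta_2\big)\le CS^{-2\alpha}.$$

Fix the indices of a potential defect, and replace these scenarios by independent copies. This changes $F_S$ by at most $2M(n+1)/S\le\xi/4$, so a $\xi/2$-optimal cube remains $\xi$-optimal. The new sample is independent of the replaced scenarios. Consequently, the expected total number of defects of $\xi/2$-optimal cubes is at most $CS^{-2\alpha}E\,N(\xi)\le CS^{-\alpha}$. We may therefore assume that these cubes have no defects.

**Step 3: Local form of the scenario costs.** Let $Q$ have no defects, and let $H_s$ meet $Q^+$. Then $r_s-TQ^+$ lies in the union of two adjacent cells and their common facet in $H$. By A1 and A2, $v$ is finite on both cells.

Since $v$ is nondecreasing and lower semicontinuous, $v(b)=\lim_{t\downarrow0}v(b-te)$ for any positive vector $e$, which we choose not parallel to $H$. So on the facet, $v$ agrees with the piece on one fixed side, and by lower semicontinuity this piece does not exceed the other there. Hence, on $Q^+$,
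$$f_s=\phi_s+\Delta_s\mathbf 1\{t_s>0\},$$
where $\phi_s,\Delta_s,t_s$ are affine with slopes in a fixed finite set, $H_s=\{t_s=0\}$, and $\Delta_s\ge0$ on $H_s\cap Q^+$. As (ii) is excluded and $\rho=o(S^{-\beta})$, there are two cases:

- a *kink*, where $\Delta_s=k_st_s$ with $k_s$ in a fixed finite set;
- a *jump*, where $\Delta_s\ge S^{-\beta}$ on $Q^+$.

**Step 4: Very small boxes are not branched.** Suppose that a small branched box $B$ has $d\le\delta_1$. Let $D\equiv V\cap Q(x,\delta_2)$, so that $B\subseteq D\subseteq Q^+\subseteq X\cap\Omega$. As (iii) is excluded, the traces meeting $D$ have linearly independent normals. For each of these at most $n$ scenarios, choose a direction $e_s$ parallel to $V$, with $|e_s|\le C$, that changes $t_s$ at unit rate and leaves the others unchanged. All remaining scenarios are affine on $D$.

Among the scenarios whose traces meet $B$, let $\mathcal J$ comprise the jumps with $t_s(x)>0$, and let $\mathcal K$ comprise the kinks with $k_s<0$. For these scenarios, $|t_s|\le C\delta_1$ on $B$. We then have:

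- For $s\in\mathcal J$, the affine function $\phi_s+S^{-\beta}t_s/(C\delta_1)$ lies below $f_s$ on $B$. So $LB_s(x)\ge\phi_s(x)+\kappa S^{1+\beta}t_s(x)$.
- For $s\in\mathcal K$, $LB_s(x)\ge f_s(x)-C\delta_1$.
- Otherwise, $LB_s(x)=f_s(x)$, because either $f_s$ is convex on $B$, or $\phi_s$ is a minorant that is tight at $x$.

Put $\Sigma\equiv\sum_{s\in\mathcal J}t_s(x)\le C\delta_1$ and $\tilde x\equiv x-\sum_{s\in\mathcal J}t_s(x)e_s\in D$. The move to $\tilde x$ removes the jumps in $\mathcal J$, changes no other indicator, and changes each affine term by at most $C\Sigma$. Using (4),

$$F_S(\tilde x)\le LB(B)+(C-\kappa S^\beta)\Sigma+\frac{C|\mathcal K|\delta_1}{S}\le\nu_S-\Sigma+\frac{C|\mathcal K|\delta_1}{S}. \tag{14}$$

Suppose that some $s$ belongs to $\mathcal K$. Take $\lambda=\kappa\delta_2$ with $\tilde x\pm\lambda e_s\in D$. Every other scenario is affine between these two points, so the average of $F_S$ at them is
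$$F_S(\tilde x)+\frac{k_s\big(\lambda-|t_s(\tilde x)|\big)}{2S}\le F_S(\tilde x)-\frac{\kappa\delta_2}{S}.$$
Since $\delta_1=o(\delta_2)$, (14) makes this less than $\nu_S$, which is impossible. Hence, $\mathcal K=\emptyset$. Then (14) forces $\Sigma=0$, so $\mathcal J=\emptyset$ as well. It follows that $F_S(x)=LB(B)$, contradicting (4). □

## 5. Illustrative example

Suppose that $n$ capacities are bought at unit cost, and that a unit fixed charge is paid for every demand that exceeds its capacity:
$$X\cap\Omega=[0,1]^n,\quad c=(1,\dots,1)^T,\quad f_s(x)=\min\Big\{\sum_iy_i:y\ge r_s-x,\ y\in\{0,1\}^n\Big\}.$$
Let the demands be independent, with density $2(1-t)$ on $[0,1]$. Then
$$F(x)=\frac{3n}{4}+\sum_i\Big(x_i-\frac12\Big)^2,$$
so A1 and A2 hold. Assumption A3 holds with $a_j$ the $j$th unit vector, and with $r^j$ equal to $1/2$ in coordinate $j$ and $3/4$ elsewhere. The jumps divide $\Omega$ into $(S+1)^n$ cells, yet Proposition 7 shows that Rule C solves the problem exactly with on the order of $S^{n/3}$ nodes.

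The exponent depends on the randomness of the sample. Suppose instead that, for each $i$, the $S$ demands are the $(s-\frac12)/S$ quantiles, arranged in any order. Then $|F_S-F|\le n/(2S)$. Take $\epsilon=S^{-\gamma}$ with $2/3<\gamma<1$, and let $S$ be large. On $D=Q(x^*,\sqrt\epsilon)$, we have $F_S\le\nu_S+2n\epsilon$.

If $B\cap D$ contains an axis-parallel segment of length $\ell$, then at least $S\ell/4-1$ scenarios jump on its upper half. Comparing the midpoint with the endpoints gives
$$LB(B)\le\nu_S+2n\epsilon-\frac{\ell}{8}+\frac1{2S}.$$
A fathomed box must therefore have $\ell<16(n+1)\epsilon$, and every completed tree of boxes has at least $\kappa S^{\gamma n/2}$ leaves.

For $n=6$ and $\epsilon=S^{-0.9}$, independent sampling leads to order $S^2$ nodes, whereas the quantile scenarios require at least order $S^{2.7}$. The more accurate discretization produces the larger tree, because it lacks the sampling fluctuations that separate the optimum from its competitors.

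## 6. Summary and conclusion

Under A1–A3, with master solutions used as incumbents, the DBAB tree has order $\min\{\epsilon^{-n/2},S^{n/3}\}$ in probability. This holds for all three branching rules when $S^{-\gamma}\le\epsilon\le1$ with $\gamma<1$, and for Rule C down to $\epsilon=0$ when $T$ is deterministic. In these ranges, the rules are optimal up to a constant factor among all convex partitions with scenario-wise convexification. The upper bounds rest on the stability of the vertex property at master solutions (Proposition 1) and on a covering estimate for the near-optimal set (Proposition 4).

The constants depend on the model and may grow quickly with its dimensions. We have not treated optima on the boundary, jumps in fewer than $n$ independent directions, or zero tolerance for Rules A and B or for random $T$.
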